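# SEQUENTIAL GOODNESS-OF-FIT TESTING UNDER HETEROGENEITY AT OPTIMAL DATA AND SIMULATION COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sequential tests of whether a data stream follows some mixture of $K$ reference distributions. The SeqGoF procedure (Anonymous, 2027) has power one for this problem. As $\alpha\downarrow0$, it stops within $(16+o(1))\log(1/\alpha)/\delta^2$ observations, where $\delta$ is the kernel distance to the null. That guarantee requires the exact reference embeddings. We remove this requirement and prove bounds for every $\alpha$, $\delta$ and $K$. Our procedure, SimGoF, only draws samples from the references. On average it uses order $\delta^{-2}\{\log(1/\alpha)+\log\log(1/\delta)\}$ observations and order $\delta^{-2}\{K\log(1/\alpha)+\log\log(1/\delta)\}$ reference draws. No factor $\log K$ appears, and the iterated logarithm is paid once rather than once per component. Both savings are impossible with reference samples of equal size. Lower bounds show that every term is necessary, and that the trade-off between the two leading constants is sharp for every bounded kernel. For the Gaussian kernel, the constant 16 can be replaced by any number above 1, and by none below.

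## 1 INTRODUCTION

A sequential goodness-of-fit test watches a stream and raises an alarm once the data contradict a reference model. When the reference population consists of subpopulations $F_1,\dots,F_K$, a shift in their proportions should not cause an alarm. The appropriate null hypothesis is then the convex hull of the $F_j$.

Anonymous (2027) proposed SeqGoF for this null. Their main result (Theorems 2 and 3 there) gives power one against every law at kernel distance $\delta>0$ from the hull, together with
$$\limsup_{\alpha\downarrow0}\frac{\tau_\alpha}{\log(1/\alpha)}\le\frac{16}{\delta^2}\quad\text{almost surely.}\tag{1}$$
This result assumes that the mean embeddings of the $F_j$ are known exactly. Often the components are simulators or databases that can only be sampled. For that case, Anonymous (2027, Theorem 4) proves validity but no power guarantee. It remains to determine how many observations and how many reference draws a power-one test needs.

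We answer both questions with SimGoF (Section 3). Like SeqGoF, it projects the empirical embedding onto a convex hull, but it also uses the projection weights to decide which components to sample. Resampling the components on which the projection relies removes the union bound over components. A ridge penalty on the weights locates the components that need protection against repeated testing. This works because, under the null, the ridge solution moves appreciably at only a bounded number of scales, whatever $K$ is.

**Related work.** For a fixed alternative and $\alpha\downarrow0$, optimal rates are now well understood. Shekhar (2025) attains the Kullback–Leibler rate for convex nulls under conditions on a function class, and Ram & Ramdas (2026) attain the optimal growth rate for all weakly compact nulls. Ramdas (2026a) and Degenne & Serré (2026) treat general nulls, the latter also with adaptive sampling. Ramdas (2026b) treats two-sample testing, which is our case $K=1$. These first-order results do not determine the cost at a given level when $K$ is large or $\delta$ is small. We determine that cost, and Proposition 1 shows that first-order guarantees can be kept alongside ours.

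Shekhar & Ramdas (2023) give finite-level bounds for kernel two-sample tests. The reverse-martingale argument in our Lemma 1 comes from Manole & Ramdas (2023). Their confidence sequences already give the right order for the number of observations. Combined with a union bound, they require order $K\delta^{-2}\{\log(K/\alpha)+\log\log(1/\delta)\}$ reference draws.

In the bandit literature, Kaufmann et al. (2018) test the smallest of $K$ scalar means, and Niss et al. (2022) and Qiao & Tewari (2023) study convex hull membership in finite dimension. For selecting a good scalar arm, Even-Dar et al. (2006) removed the factor $\log K$. Jamieson et al. (2014) pay an iterated logarithm for every arm. Chen & Li (2015) and Chen et al. (2017) showed that it can be paid once, up to additional factors that grow with $K$. Both kinds of saving therefore have scalar precedents. Those algorithms rank or eliminate arms, whereas here the separating direction is unknown and all components may contribute to the nearest mixture. To our knowledge, neither saving was known for this problem.

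**Main contributions.** First, we extend the power-one theorem to components that can only be sampled (Theorems 1 and 2). Second, we replace (1) by a nonasymptotic bound with the best possible leading constant. Third, we determine the optimal number of reference draws and prove that equal sample sizes cannot achieve it (Theorems 2 and 3).

## 2 PROBLEM FORMULATION

Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$ and separable RKHS $\mathcal H$, whose norm is written $\|\cdot\|$. Put $\phi(x)=k(x,\cdot)$ and
$$\sigma:=\tfrac12\sup_{x,x'}\|\phi(x)-\phi(x')\|\le1 .$$
We assume $\sigma>0$. The Gaussian kernel on $\mathbb R^d$ has $\sigma^2=1/2$.

The stream has law $F_0:=P$. All of $F_0,F_1,\dots,F_K$ are unknown, and we test
$$H_0:\ P\in\operatorname{conv}\{F_1,\dots,F_K\}.$$
Let $\mu_j=\mathbb E_{F_j}\phi(X)$. For $w$ in the probability simplex $\Delta_K$, define
$$d(w):=\Big\|\mu_0-\sum_{j=1}^Kw_j\mu_j\Big\|,\qquad \delta:=\min_{w\in\Delta_K}d(w)\le2\sigma .$$
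Under $H_0$ we have $\delta=0$, and the converse holds for characteristic kernels.

The data form a table of independent variables $X_{j,n}\sim F_j$, for $0\le j\le K$ and $n\ge1$. At each step, a *procedure* either reads the next entry of a row of its choice or stops and rejects. The choice may depend on the entries already read and on independent randomization. Let $N_j$ be the total number of entries read from row $j$. The two costs are
$$\tau:=N_0\quad\text{(observations)},\qquad N:=N_1+\dots+N_K\quad\text{(reference draws)}.$$

A procedure has *level $\alpha$* if it rejects with probability at most $\alpha$ for every $(P,F_1,\dots,F_K)$ satisfying $H_0$. It has *power one* if it rejects almost surely whenever $\delta>0$. It is *balanced* if $N_1=\dots=N_K$ when it stops. Known components can be simulated, so this model contains the setting of (1).

We write $|\cdot|_1$ and $|\cdot|_2$ for vector norms, and
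$$L:=\log(1/\alpha),\qquad \ell:=\log\log(8\sigma/\delta)\ge\log\log4>0 .$$

## 3 SIMGOF: SEQUENTIAL GOODNESS-OF-FIT TESTING VIA ADAPTIVE SIMULATION

### 3.1 RESAMPLED PROJECTIONS AND THE RIDGE PATH

In the construction and its analysis we divide $k$ by $\sigma^2$, so that $\sigma=1$. The only bound we use afterwards is $\|\phi(x)-\phi(x')\|\le2$. Let
$$\widehat\mu_{j,n}:=\frac1n\sum_{r\le n}\phi(X_{j,r}),\qquad \xi_{j,n}:=\widehat\mu_{j,n}-\mu_j,\qquad \zeta_{j,m}:=\sup_{n\ge m}\|\xi_{j,n}\|.$$

**Lemma 1.** *(i) For $p\ge4$, $\|\zeta_{j,m}\|_{L^p}\le2\sqrt{p/m}$.*

*(ii) Fix integers $m_0,\dots,m_K\ge1$ and numbers $v_0,\dots,v_K\ge0$, not all zero. Let $c_j=v_j/\sqrt{m_j}$. Then, for $x\ge0$,*
$$\mathbb P\Big(\sum_{j=0}^Kv_j\zeta_{j,m_j}>3|c|_1+x\Big)\le\exp\Big(-\frac{x^2}{2|c|_2^2}\Big).$$

**Projection with resampling.** With $q$ draws per component, the worst estimate can be off by order $\sqrt{(\log K)/q}$, and the projection may put its weight on exactly that component. We therefore project repeatedly and give each component new draws in proportion to its weight.

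The routine $\mathsf{Project}(n,(m_j),q,\lambda)$ takes integers $n,m_1,\dots,m_K\ge q\ge1$ and a penalty $\lambda\ge0$. For $t=1,\dots,Kq$, it computes
$$\begin{aligned}
N_{t,j}&:=m_j+\Big\lfloor\sum_{u<t}w_{u,j}\Big\rfloor,\qquad
\widehat d_t(w):=\Big\|\widehat\mu_{0,n}-\sum_{j=1}^Kw_j\widehat\mu_{j,N_{t,j}}\Big\|,\\
w_t&:=\operatorname*{arg\,min}_{w\in\Delta_K}\big\{\widehat d_t(w)+\lambda|w|_2^2\big\},
\end{aligned}$$
with ties broken by least Euclidean norm. It returns
$$\bar w:=\frac1{Kq}\sum_tw_t,\qquad \widehat\delta:=\max_t\widehat d_t(w_t).$$
At most $Kq$ entries beyond the initial counts are read. Each step is a convex program in $K$ variables. For $\lambda=0$ it is the quadratic program used by SeqGoF.

For $\lambda>0$, define the population ridge problem
$$R(\lambda):=\min_{w\in\Delta_K}\big\{d(w)/\lambda+|w|_2^2\big\},$$
and let $w(\lambda)$ be its unique minimizer.

**Lemma 2.** *Fix $q$, $\lambda$ and $p\ge4$. The initial counts $n,m_j\ge q$ may depend arbitrarily on the table.*

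*(i) If $\lambda=0$, then $\|(\delta-\widehat\delta)_+\|_{L^p}\le5\sqrt{p/q}$.*

*(ii) If $\lambda>0$, then $\mathbb P\big(|\bar w-w(\lambda)|_2^2>25\lambda^{-1}\sqrt{p/q}\big)\le e^{-p}$.*

**Sharing the cost of repeated testing.** Since $\delta$ is unknown, we test at a decreasing sequence of resolutions $\epsilon_i$. A union bound over stages would require order $\epsilon_i^{-2}\log i$ extra draws from every component. However, a single mixture that stays close to the data is enough to prevent a false rejection. If its weights were known, order $\epsilon_i^{-2}\log i$ extra draws in total would protect it. The next lemma lets us predict such weights from a coarser problem, which is cheap to solve reliably.

**Lemma 3.** *Suppose $\delta=0$. Then $0\le R(\lambda)\le1$ and $d(w(\lambda))\le\lambda$. Moreover, for $0<\lambda'\le\lambda$,*
$$|w(\lambda')-w(\lambda)|_2^2\le R(\lambda')-R(\lambda).$$

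A prediction can thus be poor only where $R$ changes, and $R$ changes by at most one in total. We use several predictions at each stage. Coarser ones are more reliable and receive more draws.

**The schedule.** Fix $\gamma\in(0,1/2]$, and a parameter $\theta\in(0,1)$ that trades observations for reference draws. Put $\Lambda:=L+A$, where $A\ge36/\gamma^2$ is given in (7) and depends only on $\gamma$. Let $s_0:=0$ and, for $i\ge1$,
$$s_i:=\tfrac14(1+\gamma)^i,\qquad \epsilon_i:=s_i^{-1/2},\qquad B_i:=\lceil(1+\gamma)\log(i+1)\rceil .$$
The set of *levels* $\mathcal B_i$ consists of $B_i$ and its iterates under $b\mapsto\lfloor\sqrt b\rfloor$, down to $1$. For integers $b\ge1$, set
$$q_{i,b}:=\Big\lceil\frac{\gamma^2(\Lambda+b)s_i}{b^3}\Big\rceil,\quad
\lambda_{i,b}:=\frac{100\,b^4\epsilon_i}{\gamma},\quad
q_i:=\lceil As_i\rceil,\quad
n_i:=\Big\lceil\frac{2(\Lambda+B_i)s_i}{\theta}\Big\rceil .$$

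**Algorithm 1 (SimGoF).** All calls use the same table, so entries are reused. For $i=1,2,\dots$:

1. For each $b\in\mathcal B_i$, run $\mathsf{Project}$ with $n=m_1=\dots=m_K=q=q_{i,b}$ and $\lambda=\lambda_{i,b}$. Call the returned weights $\bar w^{i,b}$.
2. For $1\le j\le K$, set
$$m_{i,j}:=\Big\lceil\frac2{1-\theta}\sum_{h=1}^i(s_h-s_{h-1})\Big(\Lambda+1+\sum_{b\in\mathcal B_h}b\,\bar w_j^{h,b}\Big)\Big\rceil.\tag{2}$$
3. Run $\mathsf{Project}(n_i,(m_{i,j}),q_i,0)$. If the returned distance $\widehat\delta_i$ exceeds $(1+3\gamma)\epsilon_i$, stop and reject.

### 3.2 THEORETICAL GUARANTEES

**Theorem 1 (Validity).** *Whenever $\delta=0$, SimGoF rejects with probability at most $\alpha$.*

**Theorem 2 (Power and cost).** *For every $\eta>0$ there are $\gamma$ and $C$, depending only on $\eta$, such that the following holds for every kernel, every $K\ge1$ and all $\alpha,\theta\in(0,1)$. Whenever $\delta>0$, SimGoF rejects almost surely, and*
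$$\mathbb E\tau\le\frac{\sigma^2}{\theta\,\delta^2}\Big\{(2+\eta)(L+\ell)+C\Big\},\tag{3}$$
$$\mathbb EN\le\frac{\sigma^2}{(1-\theta)\,\delta^2}\Big\{(2+\eta)(KL+\ell)+CK\Big\}.\tag{4}$$
*Moreover, $\limsup_{\alpha\downarrow0}\tau/L\le(2+\eta)\sigma^2/(\theta\delta^2)$ almost surely.*

Taking $\theta$ near one replaces the constant 16 in (1) by any number above $2\sigma^2$. Already at $\theta=1/2$, the bound on $\tau$ from samples alone is about four times smaller than (1), and about eight times smaller for the Gaussian kernel.

For the converse, fix points $x_\pm$ with $\|\phi(x_+)-\phi(x_-)\|=2\sigma'>0$. We may take $\sigma'$ arbitrarily close to $\sigma$. Let $Q_u$ put mass $(1\pm u)/2$ on $x_\pm$.

**Theorem 3 (Lower bounds).** *Consider any level-$\alpha$, power-one procedure. For $\theta\in[0,1]$ and $a\in(0,1/2]$, let $P=Q_{\theta a}$ and $F_1=\dots=F_K=Q_{-(1-\theta)a}$, so that $\delta=\sigma'a$. Then*
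$$\theta^2\,\mathbb E\tau+(1-\theta)^2\,\frac{\mathbb EN}K\ \ge\ \frac{2(1-a^2)L}{a^2},\tag{5}$$
$$\limsup_{a\downarrow0}\frac{a^2\{\theta^2\,\mathbb E\tau+(1-\theta)^2\,\mathbb EN\}}{\log\log(1/a)}\ \ge\ 2(1-\alpha).\tag{6}$$
*Suppose in addition that the procedure is balanced, and let $\overline N(a)$ be the supremum of $\mathbb EN$ over instances with $\delta=\sigma'a$. Then*
$$\overline N(a)\ge\Big(\frac34-\alpha\Big)\frac{K\log(1+K/4)}{a^2},\qquad
\limsup_{a\downarrow0}\frac{a^2\,\overline N(a)}{\log\log(1/a)}\ge2(1-\alpha)K.$$

The choices $\theta=1$ and $\theta=0$ show that the terms $L$ and $\ell$ in (3), and $KL$ and $\ell$ in (4), are all necessary. For $\alpha\le1/2$ the remainders $C$ and $CK$ are absorbed by these terms, so SimGoF with $\theta=1/2$ has the optimal order in both costs. As in Farrell (1964), the iterated logarithm is necessary along a sequence of distances tending to zero.

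The leading constants also match. Inserting (3) and (4) into the left side of (5) gives the coefficient $(2+\eta)\sigma^2/\delta^2$ for $L$, against $2(1-a^2)\sigma'^2/\delta^2$ on the right. Hence neither leading constant can be lowered without raising the other. In the same way, (6) matches the coefficients of $\ell$ up to the factor $1-\alpha$. For $\theta=1$ the proofs of (5) and (6) leave the components unchanged, so $2\sigma^2$ is optimal even when they are known.

On a particular alternative, a likelihood-based test may stop earlier than any bound in terms of $\delta$. SimGoF can inherit that speed without weakening (3) or (4).

**Proposition 1.** *Let $\tau'$ be the stopping time of any level-$\alpha/2$ test that reads $\lfloor t\theta/(1-\theta)\rfloor$ draws from each component along with its first $t$ observations. There is a level-$\alpha$ procedure that, whenever $\delta>0$, satisfies (3), (4) and*
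$$\mathbb E\tau\le\mathbb E\tau'+\frac{C\sigma^2\ell}{\theta\delta^2},$$
*where $C$ again depends only on $\eta$.*

## 4 DISCUSSION

Exact reference embeddings are not needed for power-one testing of a mixture null. Sampling access suffices, and the number of observations need not depend on $K$. Heterogeneity costs order $\log(1/\alpha)/\delta^2$ draws per component, while the cost of not knowing $\delta$ is shared among the components.

Our optimality statements concern the worst case at a given kernel distance. We do not identify the exact constant when $KL$ and $\ell$ are comparable. SimGoF is built for a prescribed $\alpha$, and its additive constants are large. We have not tuned them or run experiments. A natural next step is a finite-level bound that charges less for components far from the stream.

## REFERENCES

Anonymous. Nonparametric sequential goodness-of-fit testing under heterogeneity. Under review at ICLR, 2027.

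S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

L. Chen, J. Li, and M. Qiao. Towards instance optimal bounds for best arm identification. In *COLT*, 2017.

R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35, 1964.

K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck. lil' UCB: An optimal exploration algorithm for multi-armed bandits. In *COLT*, 2014.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

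E. Kaufmann, W. M. Koolen, and A. Garivier. Sequential test for the lowest mean: From Thompson to Murphy sampling. In *NeurIPS*, 2018.

T. Manole and A. Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Transactions on Information Theory*, 69, 2023.

L. Niss, Y. Sun, and A. Tewari. Achieving representative data via convex hull feasibility sampling algorithms. Preprint, 2022.

G. Qiao and A. Tewari. An asymptotically optimal algorithm for the convex hull membership problem. Preprint, 2023.

A. Ram and A. Ramdas. Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$. arXiv:2604.03218, 2026.

A. Ramdas. A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752, 2026a.

A. Ramdas. Log-optimal two-sample testing by betting. arXiv:2611.19062, 2026b.

S. Shekhar. Optimal anytime-valid tests for composite nulls. arXiv:2512.20039, 2025.

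S. Shekhar and A. Ramdas. Nonparametric two-sample testing by betting. *IEEE Transactions on Information Theory*, 70, 2023.

## A PROOFS

Except in A.6, we take $\sigma=1$. Every stage of Algorithm 1 is regarded as a function of the infinite table, whether or not an earlier stage has rejected.

### A.1 PROOF OF LEMMA 1

For independent $X,X'\sim F_j$,
$$\mathbb E\|\xi_{j,m}\|^2=\frac1{2m}\mathbb E\|\phi(X)-\phi(X')\|^2\le\frac2m.$$
The function $\|\xi_{j,m}\|$ has bounded differences $2/m$. The exponential form of the bounded-differences inequality (Boucheron et al., 2013) gives, for $t\ge0$,
$$\mathbb E e^{t\|\xi_{j,m}\|}\le\exp\big(t\sqrt{2/m}+t^2/(2m)\big).$$
Sample means form a reverse martingale, so $e^{t\|\xi_{j,n}\|}$ is a reverse submartingale in $n$. Doob's inequality with $t=x\sqrt m$ yields
$$\mathbb P\big(\sqrt m\,\zeta_{j,m}>\sqrt2+x\big)\le e^{-x^2/2}.$$
Thus $\sqrt m\,\zeta_{j,m}$ is stochastically dominated by $\sqrt2+|G_j|_2$, where $G_j$ is standard normal in $\mathbb R^2$. Since $\mathbb E|G_j|_2^p=2^{p/2}\Gamma(1+p/2)\le p^{p/2}$, part (i) follows.

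The rows are independent. The sum in (ii) is therefore dominated by $\sum_jc_j(\sqrt2+|G_j|_2)$ with independent $G_j$. This function of the Gaussian vector is $|c|_2$-Lipschitz and has mean $(\sqrt2+\sqrt{\pi/2})|c|_1\le3|c|_1$. Gaussian concentration proves (ii). ∎

### A.2 PROOF OF LEMMA 2

Let $e_t:=\sum_{j\ge1}w_{t,j}\|\xi_{j,N_{t,j}}\|$, and let $V$ be the average of $e_t$ over the $Kq$ rounds.

Fix $j$ and an integer $r$. The rounds with $N_{t,j}=r$ have total weight $\sum w_{t,j}\le2$. Indeed, at the start of each such round the cumulative weight lies in one fixed unit interval, and the last round adds at most one. Jensen's inequality then gives the pathwise bound
$$V^p\le\frac1{Kq}\sum_{t,j}w_{t,j}\|\xi_{j,N_{t,j}}\|^p\le\frac2{Kq}\sum_{j=1}^K\sum_{r\ge q}\|\xi_{j,r}\|^p.$$
By Lemma 1(i) and $\sum_{r\ge q}(q/r)^{p/2}\le\sum_{r\ge q}(q/r)^2\le2q$,
$$\mathbb EV^p\le4\big(2\sqrt{p/q}\big)^p.$$
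Hence $U:=\zeta_{0,q}+V$ satisfies $\|U\|_{L^p}\le2(1+\sqrt2)\sqrt{p/q}\le5\sqrt{p/q}$.

The triangle inequality gives $d(w_t)\le\widehat d_t(w_t)+\zeta_{0,q}+e_t$. Averaging over $t$ gives $\delta\le\widehat\delta+U$, which proves (i).

For (ii), put $\Phi(w):=d(w)+\lambda|w|_2^2$ and $U':=\zeta_{0,q}+\sum_jw_j(\lambda)\zeta_{j,q}$. In every round, $\widehat d_t(w(\lambda))\le d(w(\lambda))+U'$. The optimality of $w_t$ therefore gives
$$\Phi(w_t)\le\Phi(w(\lambda))+U'+\zeta_{0,q}+e_t.$$
We average over $t$ and use that $\Phi$ is $2\lambda$-strongly convex:
$$\lambda|\bar w-w(\lambda)|_2^2\le\Phi(\bar w)-\Phi(w(\lambda))\le U+U'.$$
The right side has $L^p$ norm at most $9\sqrt{p/q}$. Since $9e<25$, Markov's inequality proves (ii). ∎

### A.3 PROOF OF LEMMA 3

Some $w\in\Delta_K$ has $d(w)=0$, and $|w|_2\le1$. Hence $R(\lambda)\le1$, and $d(w(\lambda))\le\lambda R(\lambda)\le\lambda$. By strong convexity and $\lambda'\le\lambda$,
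$$R(\lambda)+|w(\lambda')-w(\lambda)|_2^2\le\frac{d(w(\lambda'))}\lambda+|w(\lambda')|_2^2\le R(\lambda').\qquad∎$$

### A.4 PROOF OF THEOREM 1

Let $H$ be the least integer with $(1+\gamma)^{-H}\le\gamma$, and define
$$J_b:=H+\Big\lceil\frac{2\log(100b^4/\gamma^2)}{\log(1+\gamma)}\Big\rceil,\qquad D:=\frac1\gamma+\sum_{b\ge1}4b^2J_b\,e^{1-\sqrt b}<\infty,$$
$$A:=\max\big\{36/\gamma^2,\ \log((1+H)D)\big\}.\tag{7}$$
Fix an instance with $\delta=0$. By Lemma 3, $R$ is nonincreasing with values in $[0,1]$.

**Step 1: Few stages are unstable.** Call a pair $(h,b)$ *stable* if
$$R(\gamma\epsilon_{h+H})-R(\lambda_{h,b})\le\frac1{4b^2}.$$
Let $\beta_h$ be the largest $b\in\mathcal B_h$ for which $(h,b)$ is stable, with $\beta_h:=0$ if there is none. These numbers are deterministic and are used only in the analysis. We claim that
$$\sum_{h\ge1}e^{-\beta_h}\le D.\tag{8}$$

The choice of $J_b$ ensures $\lambda_{h+J_b,b}\le\gamma\epsilon_{h+H}$. As $h$ runs through one residue class modulo $J_b$, the intervals $[\gamma\epsilon_{h+H},\lambda_{h,b}]$ therefore have disjoint interiors. The changes of $R$ over these intervals sum to at most one. So, for each $b$, at most $4b^2J_b$ pairs $(h,b)$ are unstable.

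The stages with $\beta_h=B_h$ contribute at most $\sum_h(h+1)^{-1-\gamma}\le1/\gamma$ to (8). For any other stage, let $b$ be the smallest level in $\mathcal B_h$ above $\beta_h$. Then $(h,b)$ is unstable and $\beta_h\ge\sqrt b-1$. Grouping these stages by $b$ proves (8).

**Step 2: The predicted weights are accurate.** Let $\mathcal A$ be the event that
$$|\bar w^{h,\beta_h}-w(\lambda_{h,\beta_h})|_2\le\frac1{2\beta_h}\quad\text{for every $h$ with }\beta_h>0.$$
For $p=\Lambda+b\ge4$,
$$25\lambda_{h,b}^{-1}\sqrt{p/q_{h,b}}\le\tfrac14b^{-5/2}\le\frac1{4b^2}.$$
Lemma 2(ii), a union bound and (8) give $\mathbb P(\mathcal A^c)\le De^{-\Lambda}$.

**Step 3: One nearby mixture is well sampled.** Fix a stage $i$, and set
$$v:=w(\gamma\epsilon_i),\qquad W_i:=\{h\ge1:i-H<h\le i\},\qquad \beta:=\min_{h\in W_i}\beta_h.$$
For $h\in W_i$ and any $b\ge1$ we have $\gamma\epsilon_{h+H}\le\gamma\epsilon_i\le\lambda_{h,b}$. If $\beta_h>0$, stability and Lemma 3 give $|v-w(\lambda_{h,\beta_h})|_2\le1/(2\beta_h)$. On $\mathcal A$ it follows that $|v-\bar w^{h,\beta_h}|_2\le1/\beta_h$, and so
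$$1+\sum_{b\in\mathcal B_h}b\,\bar w_j^{h,b}\ge\beta_hv_j\ge\beta v_j\qquad(1\le j\le K).$$
This inequality is trivial if $\beta_h=0$. Also, $\sum_{h\in W_i}(s_h-s_{h-1})\ge(1-\gamma)s_i$. By (2), on $\mathcal A$,
$$m_{i,j}\ge\underline m_j:=\Big\lceil\frac{2(1-\gamma)}{1-\theta}\,s_i(\Lambda+\beta v_j)\Big\rceil.$$
The integers $\underline m_j$ are deterministic.

**Step 4: The probability of rejection.** Let $Z_i:=\zeta_{0,n_i}+\sum_jv_j\zeta_{j,\underline m_j}$. On $\mathcal A$, every round of the last call in stage $i$ satisfies
$$\widehat d_t(w_t)\le\widehat d_t(v)\le d(v)+Z_i\le\gamma\epsilon_i+Z_i.$$
On $\mathcal A$, rejection at stage $i$ thus forces $Z_i>(1+2\gamma)\epsilon_i$.

We apply Lemma 1(ii) with $c_0=n_i^{-1/2}$ and $c_j=v_j\underline m_j^{-1/2}$. Since $n_i,\underline m_j\ge As_i$,
$$3|c|_1\le6\epsilon_i/\sqrt A\le\gamma\epsilon_i.$$
Since $\beta\le B_i$ and $\Lambda+\beta v_j\ge(\Lambda+\beta)v_j$,
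$$|c|_2^2\le\frac{\theta+(1-\theta)\sum_jv_j}{2(1-\gamma)s_i(\Lambda+\beta)}=\frac{\epsilon_i^2}{2(1-\gamma)(\Lambda+\beta)}.$$
Take $x=(1+\gamma)\epsilon_i$, and note that $(1+\gamma)^2(1-\gamma)\ge1$ for $\gamma\le1/2$. Then
$$\mathbb P\big(Z_i>(1+2\gamma)\epsilon_i\big)\le e^{-\Lambda-\beta}\le e^{-\Lambda}\sum_{h\in W_i}e^{-\beta_h}.$$
Each $h$ belongs to $H$ of the windows $W_i$. Summing over $i$ and adding $\mathbb P(\mathcal A^c)$ bounds the rejection probability by $(1+H)De^{-L-A}\le\alpha$. ∎

### A.5 PROOF OF THEOREM 2

Below, $C_0$ denotes absolute constants and $C_\gamma$ denotes constants depending only on $\gamma$.

**Step 1: The cost of $i$ stages.** For $h\le i$, all initial counts used in stage $h$ are at most $n_i$ in row $0$ and at most $m_{i,j}$ in row $j$. The first $i$ stages therefore read exactly $n_i$ observations. They read at most
$$\sum_jm_{i,j}+K\sum_{h\le i}\Big(q_h+\sum_{b\in\mathcal B_h}q_{h,b}\Big)$$
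reference entries.

Each level below the top is at most half of the one above it, so $\sum_{b\in\mathcal B_h}b\le B_h+2\sqrt{B_h}$. By (2),
$$\sum_jm_{i,j}\le K+\frac{2s_i}{1-\theta}\big\{K(\Lambda+1)+B_i+2\sqrt{B_i}\big\}.$$
Next, $\sum_{h\le i}s_h\le2s_i/\gamma$ and $\sum_{b\ge1}(\Lambda+b)/b^3\le2(\Lambda+1)$. The ceilings in $q_h$ and $q_{h,b}$ add at most $i(1+B_i)\le C_\gamma s_i$ in total. Hence
$$\sum_{h\le i}\Big(q_h+\sum_{b\in\mathcal B_h}q_{h,b}\Big)\le(4\gamma L+C_\gamma)s_i.$$
Let $I$ be the first stage that rejects. Using $2\sqrt B\le\gamma B+1/\gamma$, we obtain
$$\tau\le\frac{2s_I}\theta\{L+B_I+C_\gamma\},\qquad N\le\frac{2s_I}{1-\theta}\big\{(1+2\gamma)KL+(1+\gamma)B_I+C_\gamma K\big\}.\tag{9}$$

**Step 2: The tail of $I$.** Let $i_0$ be the first $i\ge1$ with $(1+3\gamma)\epsilon_i\le\delta$. Since $\delta\le2$,
$$s_{i_0}\le\frac{(1+\gamma)(1+3\gamma)^2}{\delta^2},\qquad \log(i_0+1)\le\ell+C_\gamma.$$
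Let $i=i_0+r$ with $r\ge1$. If stage $i$ does not reject, then
$$\delta-\widehat\delta_i\ge(1+3\gamma)(\epsilon_{i_0}-\epsilon_i)\ge\epsilon_i\{(1+\gamma)^{r/2}-1\}.$$
Lemma 2(i) with $p=4$ gives $\|(\delta-\widehat\delta_i)_+\|_{L^4}\le10\epsilon_i/\sqrt A\le2\gamma\epsilon_i$. Thus
$$\mathbb P(I>i_0+r)\le\Big(\frac{2\gamma}{(1+\gamma)^{r/2}-1}\Big)^4.$$
The denominator is at least $r\gamma/3$, so this probability is at most $(6/r)^4$. For $r\ge1/\gamma$ the denominator is at least $(1+\gamma)^{r/2}/4$, so the probability is at most $(8\gamma)^4(1+\gamma)^{-2r}$. In particular, $I<\infty$ almost surely.

**Step 3: Expectations.** Put $\bar I:=\max(I,i_0)$. We split the following sum at $r=1/\gamma$, below which $(1+\gamma)^r\le e$:
$$\frac{\mathbb Es_{\bar I}}{s_{i_0}}=1+\gamma\sum_{r\ge0}(1+\gamma)^r\,\mathbb P(I>i_0+r)\le1+C_0\gamma.$$
The geometric tail also gives $\mathbb E[(\bar I-i_0)s_{\bar I}]\le C_\gamma s_{i_0}$. Finally,
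$$B_{\bar I}\le1+(1+\gamma)\{\log(i_0+1)+\bar I-i_0\}.$$
Together these give
$$\mathbb Es_I\le\frac{1+C_0\gamma}{\delta^2},\qquad \mathbb E[B_Is_I]\le\frac{(1+C_0\gamma)\ell+C_\gamma}{\delta^2}.\tag{10}$$
Substituting (10) into (9) and taking $\gamma$ small in terms of $\eta$ proves (3) and (4).

**Step 4: The almost-sure bound.** The index $i_0$ does not depend on $\alpha$. In the last call of stage $i_0+1$, all counts are at least $\Lambda s_{i_0+1}$, which tends to infinity as $\alpha\downarrow0$. By the strong law of large numbers, $\widehat\delta_{i_0+1}\to\delta>(1+3\gamma)\epsilon_{i_0+1}$ almost surely. Hence $I\le i_0+1$ for all small $\alpha$, and (9) gives
$$\limsup_{\alpha\downarrow0}\frac\tau L\le\frac{2s_{i_0+1}}\theta\le\frac{2(1+C_0\gamma)}{\theta\delta^2}.\qquad∎$$

### A.6 PROOF OF THEOREM 3

We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1). Let $(F_j)$ and $(F_j')$ be two instances. Let $E$ be an event on which the procedure stops and which is determined by its history. Then, with $\mathrm{kl}$ the binary relative entropy and $0\cdot\infty=0$,
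$$\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big)\le\sum_{j=0}^K\mathbb E[N_j]\,\mathrm{KL}(F_j\|F'_j).\tag{11}$$
For procedures that need not stop, this follows by truncating after finitely many steps and using the lower semicontinuity of $\mathrm{kl}$. We also use
$$\mathrm{KL}(Q_u\|Q_0)=\sum_{r\ge1}\frac{u^{2r}}{2r(2r-1)}\le\frac{u^2}{2(1-u^2)}.$$

**Step 1: Proof of (5).** Replacing $P$ and one component $F_j$ by $Q_0$ gives a null instance. Applying (11) to the rejection event yields
$$L\le\frac{a^2}{2(1-a^2)}\big\{\theta^2\,\mathbb E\tau+(1-\theta)^2\,\mathbb EN_j\big\}.$$
Averaging over $j$ gives (5).

**Step 2: The iterated logarithm.** We prove a version of Farrell's (1964) bound for adaptive sampling. Consider instances $\mathbb P_a$ in which row $j$ either has law $Q_{c_ja}$ with $|c_j|\le1$, or has a law that does not depend on $a$. In the second case put $c_j=0$. Suppose that $\mathbb P_0$ is null and that $\delta>0$ for $a>0$. With $T:=\sum_jc_j^2N_j$, we claim that
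$$\limsup_{a\downarrow0}\frac{a^2\,\mathbb E_aT}{2\log\log(1/a)}\ge1-\alpha.\tag{12}$$

Suppose instead that the ratio is eventually at most some $\kappa<1-\alpha$. For $r\ge2$, let $a_r=r^{-r}$ and $t_r=1/(ra_r^2)$. Then $t_{r+1}\ge(r+1)/a_r^2$ and $\log\log(1/a_r)\sim\log r$. The events
$$E_r:=\{\text{reject, and }t_r<T\le t_{r+1}\}$$
are disjoint. Markov's inequality gives $\mathbb P_{a_r}(T>t_{r+1})\to0$.

Now halt the procedure as soon as its accumulated cost exceeds $t_r$. For the halted procedure, the right side of (11) between $\mathbb P_{a_r}$ and $\mathbb P_0$ is at most $(t_r+1)a_r^2$, which tends to zero. Pinsker's inequality then gives $\mathbb P_{a_r}(\text{reject},\,T\le t_r)\le\alpha+o(1)$. By power one, $\mathbb P_{a_r}(E_r)\ge1-\alpha-o(1)$.

Apply (11) to $E_r$ for the original procedure, using $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$. This gives
$$\mathbb P_0(E_r)\ge r^{-\kappa/(1-\alpha)-o(1)}.$$
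These probabilities have an infinite sum, which contradicts disjointness. This proves (12).

Taking $c_0=\theta$ and $c_j=-(1-\theta)$ for $j\ge1$ gives (6).

**Step 3: Balanced procedures.** Take $P=Q_0$, $F_1=Q_{-a}$ and $F_j=Q_{-1/2}$ for $j\ge2$. Then $\delta=\sigma'a$ and $T=N_1=N/K$, so (12) gives the second bound on $\overline N$.

For the first bound, take $P=Q_a$ and $F_1=\dots=F_K=Q_0$, and let $m=\lfloor a^{-2}\log(1+K/4)\rfloor$. The event $E=\{\text{reject},\,N\le Km\}$ depends only on the stream, the randomization and the first $m$ entries of each reference row.

Replace one uniformly chosen component by $Q_a$. This produces a mixture of null instances, under which $E$ has probability at most $\alpha$. Restricted to the variables above, its likelihood ratio to the alternative is an average of $K$ independent variables, each with mean one and second moment $(1+a^2)^m$. The chi-squared divergence is therefore
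$$\frac{(1+a^2)^m-1}K\le\frac14,$$
and the total variation distance is at most $1/4$. Under the alternative, $\mathbb P(E)\le\alpha+1/4$. By power one, $N\ge K(m+1)$ with probability at least $3/4-\alpha$, which gives the first bound. ∎

### A.7 PROOF OF PROPOSITION 1

Run SimGoF at level $\alpha/2$. Before stage $i$, advance the second test to time $n_i':=\lfloor2\Lambda s_i/\theta\rfloor$ on the same table. Reject as soon as either test does. By a union bound, the level is at most $\alpha$.

We have $n_i'\le n_i$ and $n_i'\theta/(1-\theta)\le m_{i,j}$. The second test thus reads only entries that stage $i$ would read anyway. So (3) and (4) still hold, with the extra $\log2$ absorbed into $C$.

If the combined procedure enters stage $i$, then $i\le I$ and $n_i'<\tau'$. Moreover, $n_i\le n_i'+2+2B_is_i/\theta$. It follows that
$$\tau\le\tau'+2+2B_Is_I/\theta.$$
The claim now follows from (10), together with $\delta\le2$ and $\ell\ge\log\log4$. ∎

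## B COMPARISON WITH DEGENNE & SERRÉ (2026)

Suppose that $r=\theta/(1-\theta)$ is an integer. Grouping each observation with $r$ draws from every component gives a single i.i.d. stream. On a countably generated space, Degenne & Serré (2026, Theorem 5.7) construct tests for such a stream with $\mathbb E\tau'\sim L/d_\star$ as $\alpha\downarrow0$. This holds at every alternative that is dominated by a given $\sigma$-finite measure and has $0<d_\star<\infty$. Here $d_\star$ is the best rate attainable under that sampling design.

The additive term in Proposition 1 does not depend on $\alpha$. Combining their test with SimGoF therefore gives $\limsup_{\alpha\downarrow0}\mathbb E\tau/L\le1/d_\star$ at those alternatives, together with (3) and (4). This balanced test cannot satisfy (4) on its own, by Theorem 3.

Degenne & Serré also optimize the sampling design for each instance as $\alpha\downarrow0$. We do not claim that form of optimality for $N$. Our bound holds at every level, uniformly in $K$ and $\delta$.
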